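# Which LDGM codes can a sparse precode repair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinian and Wainwright showed that a suitable random LDGM code, combined with an LDPC precode, meets the rate-distortion bound of the binary symmetric source with finite degrees. We ask which LDGM codes have this property. We answer the question for every sequence of generator matrices with bounded row and column weights, at every distortion except one threshold $D^*$. Below $D^*$, no subcode meets the bound. Above it, a bounded-degree precode does so if and only if a positive fraction of the information bits are not sums of boundedly many code bits. This condition holds automatically when the matrix is a linear distance, in rank, from being square and invertible. The resulting codes can be nested, and they also achieve the capacity of the binary symmetric channel. For example, the differential encoder $x_a=z_a+z_{a+1}$ with a regular precode is optimal at every distortion in $(0,\frac12)$. For the check-regular ensemble, bounded-degree precodes match arbitrary subcodes at every distortion. With check degree two, they meet the bound exactly when the LDGM rate is at least $2(1-2D)^2$. All results assume unrestricted encoding and decoding effort.

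## I. Introduction

Neither of the two basic families of sparse graph codes reaches a Shannon limit with bounded degrees. Low-density generator matrix (LDGM) codes stay strictly away from the rate-distortion bound [5], [6], and low-density parity check (LDPC) codes stay strictly below the capacity of the binary symmetric channel [7], [8]. Their concatenation closes both gaps. This was proved for lossy compression and binning by Martinian and Wainwright [1]–[3], and for channel coding by Hsu and Anastasopoulos [4]. Related constructions with accumulators achieve the capacity of the erasure channel [9].

The results in [1]–[4] are sufficient conditions, obtained by averaging over a random top layer. The explanation offered in [1] is that the precode separates codewords that lie too close together. Separation alone is not enough, however. If the top layer is the identity, the compound code is an LDPC code, which can have linear minimum distance and still miss the bound. So suppose that the top layer is handed to us. *When can a sparse precode turn it into an optimal quantizer?* We have not found this question in the literature.

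In Section II, we show that for bounded-degree top layers there are two obstructions, and that away from one threshold there are no others. The first affects all subcodes: the top layer followed by the test channel must produce almost full entropy. The second affects only sparse precodes: the top layer must not have a sparse inverse. No randomness, girth or weight-enumerator assumption is made on the top layer. In Section III, we treat the check-regular ensemble of [1], including distortions at which the Shannon bound is out of reach. Section IV lists what remains open.

The first obstruction is a soft-covering statement of a familiar kind [10], and the proof of the second uses Gallager's entropy argument [7]. The main new step is that nothing else can go wrong. It rests on a bounded-degree form of the leftover hash lemma [11], which loses only $o(n)$ bits. (Sparse hashing of general sources is studied in [12].) The hypothesis of that lemma is verified by counting connected sets of checks.

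**Notation:** Vectors are over $\mathbb F_2$, $|x|$ is Hamming weight, $d(\cdot,\cdot)$ is Hamming distance, and $1_i$ is a unit vector. Logarithms and entropies $H(\cdot)$ are binary, $h$ is the binary entropy function, and $R(D)=1-h(D)$. The vector $E_D$ has i.i.d. $\mathrm{Ber}(D)$ entries and law $\beta_D$. We write $\hat\psi(u)=\sum_e\psi(e)(-1)^{u\cdot e}$. Matrices, sets and codes are sequences indexed by the blocklength $n$.

## II. Precoding a given LDGM code

### A. Compound codes and lossy compression

A generator matrix $\mathbf G\in\mathbb F_2^{m\times n}$ connects $m$ information bits (rows) to $n$ checks (columns). We assume throughout that $m/n\to\rho\in(0,\infty)$. A *subcode* is any subset of the row space, linear or not. A *precode* $\mathbf H$ defines the compound code
$$\mathcal C(\mathbf G,\mathbf H)=\{z\mathbf G:\mathbf Hz=0\}.$$
A matrix has *bounded degrees* if its row and column weights are bounded independently of $n$.

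Let $S$ be uniform on $\mathbb F_2^n$. A code $\mathcal C$ *achieves* $(R,D)$ if $\log|\mathcal C|\le nR+o(n)$ and $\mathbb E\,d(S,\mathcal C)\le Dn+o(n)$. It *saturates at* $D$ if it achieves $(R(D),D)$.

**The threshold.** Let $Z$ be uniform on $\mathbb F_2^m$ and $Y_D=Z\mathbf G+E_D$. Call $\mathbf G$ *smooth at* $D$ if $H(Y_D)=n-o(n)$, and let $D^*$ be the infimum of such $D\in(0,\frac12]$. Adding independent $\mathrm{Ber}(\xi)$ noise raises the entropy by between $0$ and $nh(\xi)$. Hence $\mathbf G$ is smooth at $D\in(0,\frac12)$ exactly when $D\ge D^*$. Smoothness at $D$ implies
$$\operatorname{rank}\mathbf G\ge I(Z;Y_D)=nR(D)-o(n).\tag{1}$$

**Hidden bits.** For $w\in\mathbb F_2^m$, put
$$\|w\|=\min\{|u|:\mathbf Gu=w\},\qquad\min\emptyset=\infty.$$
This is the least number of code bits whose sum is the parity $w\cdot z$. A set $U$ of information bits is *hidden* if $|U|=\Omega(n)$ and, for every fixed $L$, only $o(n)$ bits $i\in U$ have $\|1_i\|\le L$.

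**Tame matrices.** Call two checks adjacent if they share a bit. We say that $\mathbf G$ is *tame* if there is a constant $C$ such that, uniformly in $t$ and $c$, the number of sets of $t$ checks with $c$ connected components is at most $2^{o(n)}\binom nc C^t$.

A matrix with degrees at most $\Delta$ is tame with $C=2^{\Delta^2}$. Indeed, such a set is determined by one root per component and by the new neighbors found at each step of a breadth-first search.

**The precode ensemble.** In the *regular ensemble*, each precode check has $K$ sockets. The sockets are attached to the $m$ bits uniformly at random, subject to prescribed bit degrees that differ by at most one. Parallel edges cancel.

### B. Theoretical results

**Theorem 1.** *Let $\mathbf G$ be any generator matrix, and let $0<D<\frac12$.*

*(a) Some subcode saturates at $D$ if and only if $D\ge D^*$.*

*(b) If $D>D^*$ and $\mathbf G$ has no hidden set, then no bounded-degree precode saturates at $D$.*

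*(c) Suppose that $\mathbf G$ is tame and has a hidden set, and fix $D^*<D_1<\dots<D_l<\frac12$. There are bounded-degree matrices $\mathbf H_1,\dots,\mathbf H_l$ such that, for every $i$, the compound code defined by $\mathbf H_1,\dots,\mathbf H_i$ together*

- *has rate $R(D_i)+o(1)$ and saturates at $D_i$;*
- *has vanishing block error probability on the binary symmetric channel with crossover probability $D_i$.*

*If the set of all information bits is hidden, then independent matrices from the regular ensemble, with any sufficiently large odd constant $K$, have these properties with probability $1-o(1)$.*

For bounded degrees, this gives the classification.

**Corollary 1.** *Let $\mathbf G$ have bounded degrees, and let $D^*<D<\frac12$. A bounded-degree precode saturates at $D$ if and only if $\mathbf G$ has a hidden set. Such a set exists whenever*
$$\max\{m,n\}-\operatorname{rank}\mathbf G=\Omega(n),$$
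*and in particular whenever $\rho\ne1$.*

Both outcomes occur at rate one, and very little separates them.

**Corollary 2.** *Let $\mathbf G$ be the $n\times n$ circulant matrix of a fixed nonzero polynomial $g$, and let $0<D<\frac12$. If $g$ is a monomial, no bounded-degree precode saturates at $D$. Otherwise, a regular precode of constant degree, depending only on $g$ and $D$, saturates at $D$ and achieves the capacity of the binary symmetric channel with crossover probability $D$.*

### C. Proof of Theorem 1

We use two standard inequalities.

- *Marton's inequality* [13]. If $Q$ is a product law on $\mathbb F_2^n$, then any law $P$ can be coupled to $Q$ with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(P\|Q)}$.
- *McDiarmid's inequality.* The distance $d(S,\mathcal C)$ deviates from its mean by $t$ with probability at most $2e^{-2t^2/n}$. In particular,
$$\mathbb P\big[d(S,\mathcal C)\le Dn+o(n)\big]\ge2^{-o(n)}\ \Longrightarrow\ \mathbb E\,d(S,\mathcal C)\le Dn+o(n).\tag{2}$$

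The first two lemmas supply the obstructions. In both, $X$ is uniform on a linear code $\mathcal L$.

**Lemma 1.** *If a subset of $\mathcal L$ saturates at $D$, then $H(X+E_D)=n-o(n)$.*

*Proof.* Let $X'$ be a nearest point to $S$ in that subset, chosen deterministically, and let $Q=S+X'$. Then
$$H(Q\mid X')=n-H(X')\ge nh(D)-o(n),\qquad\mathbb E|Q|\le Dn+o(n).$$
Hence $\mathbb E\,\mathrm{KL}(P_{Q|X'}\|\beta_D)=o(n)$. Marton's inequality gives a copy of $E_D$, independent of $X'$, with $\mathbb E|Q+E_D|=o(n)$. Therefore
$$H(X'+E_D)\ge H(S)-H(Q+E_D)=n-o(n).$$
Adding an independent uniform element of $\mathcal L$ cannot reduce the entropy, and it produces the law of $X+E_D$. ∎

**Lemma 2.** *If $\mathcal L^\perp$ contains $t$ linearly independent words of weight at most $\ell$, then $H(X+E_D)\le n-\frac t2(1-2D)^{2\ell}$.*

*Proof.* Extend the words to a basis of $\mathbb F_2^n$ and apply subadditivity to the corresponding parities of $X+E_D$. Each of the first $t$ has bias at least $(1-2D)^\ell$, and $h(\frac{1-b}2)\le1-b^2/2$. ∎

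We will use the following elementary bound twice.

**Lemma 3.** *Make $s$ independent draws from a law whose point probabilities are at most $\pi$. The set of values drawn an odd number of times equals a given set of size $q$ with probability at most $(s\pi)^{(s+q)/2}$.*

*Proof.* Assign one draw to each element of the set, and match the remaining draws into pairs with equal values. There are at most $s^{q+(s-q)/2}$ ways to do this, and each occurs with probability at most $\pi^{q+(s-q)/2}$. ∎

We now describe the precode. Fix $U\subseteq[m]$ with $|U|=\Omega(n)$, and an odd $K$. A *$U$-block* is a matrix from the regular ensemble, modified as follows if $U\ne[m]$. Each check receives $K+1$ further sockets, which are attached independently, in the same nearly regular way, to the bits of $U$. A $U$-block with at most $m$ rows has bounded degrees, and each check has an odd number of sockets.

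For a probability vector $p$ on $U$, let $a_p(x)=\sum_ip_i(-1)^{x_i}$. Call $N:\mathbb F_2^m\to[0,\infty)$ *balanced on $U$ at level $k_0$* if there are an even integer $\alpha\ge2$ and a constant $C_1$ such that
$$\sum_xN(x)\,a_p(x)^{\alpha j}\le2^{k_0+o(n)}\Big(\frac{C_1j}n\Big)^j.\tag{3}$$
This is required uniformly over all integers $j\ge0$ and all $p$ with $\max_ip_i\le2/|U|$. Here $0^0=1$.

**Lemma 4 (Sparse hashing).** *Let $N$ be balanced on $U$ at level $k_0$. Let $\mathbf H$ consist of a fixed number of independent $U$-blocks, each with $\Omega(n)$ rows, and with $k\le m$ rows in total. If the constant $K$ is large enough, then with probability $1-o(1)$,*
$$\sum_{x\in\ker\mathbf H\setminus\{0\}}N(x)\le2^{k_0-k+o(n)}.$$
*The choice of $K$ and the error terms depend on $N$ only through the constants and the error term in (3).*

*Proof.* The values that $x$ places on a family of $M$ sockets form a uniformly random arrangement with a fixed number of ones. This is an i.i.d. sequence conditioned on an event of probability at least $1/(M+1)$. We may therefore treat sockets as independent at the cost of a polynomial factor.

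For large $K$, the bit degrees within each family are positive, so they differ by a factor of at most two. Let $k_1$ be the number of rows of the first block. Choose a constant $\tau\in(0,\frac14]$ with $mh(\tau)\le k_1/20$. Call $x$ *extreme* if $\min\{|x|,m-|x|\}\le\tau m$.

*Extreme vectors.* We show, as in [7], that with probability $1-o(1)$ the first block annihilates no nonzero extreme vector.

It does not annihilate the all-ones vector, because every check has an odd number of sockets. Condition on the further sockets, and let $\mathbf B$ be the regular part of the block. Complementing $x$ shifts $\mathbf Bx$ by a fixed vector. It therefore suffices to show that the sum of $\max_s\mathbb P[\mathbf Bx=s]$ over $1\le|x|\le\tau m$ tends to zero.

Let $J=\lfloor Kk_1/m\rfloor$ and $\ell=|x|$. Let $q\ge J\ell$ be the number of sockets of $\mathbf B$ attached to the support of $x$.

Suppose first that $q\le k_1/16$. These $q$ sockets visit any given sequence of checks with probability at most $(2/k_1)^q$. Comparing with uniform draws and applying Lemma 3 gives
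$$\mathbb P[\mathbf Bx=s]\le(4q/k_1)^{q/2}\le y^{J\ell/2},\qquad y=4J\ell/k_1\le\tfrac14.$$
The second inequality holds because the middle expression decreases in $q$ on this range. For large $J$,
$$\binom m\ell y^{J\ell/2}\le\Big(\frac{4eJm}{k_1}\,y^{J/2-1}\Big)^\ell\le y^\ell.$$
The sum over $\ell$ tends to zero by dominated convergence.

Suppose next that $q>k_1/16$. The socket bias $b=1-2q/(Kk_1)$ lies in $[0,1-\frac1{8K}]$. Hence
$$\mathbb P[\mathbf Bx=s]\le n^{O(1)}\Big(\frac{1+e^{-1/8}}2\Big)^{k_1}\le n^{O(1)}2^{-0.08k_1}.$$
There are at most $2^{k_1/20}$ such vectors, so their total contribution also vanishes.

*Other vectors.* If $x$ is not extreme, its bias over the regular sockets of any block is at most $1-\tau$ in absolute value. Let $a_i(x)$ be its bias over the further sockets of block $i$, or over the regular sockets if $U=[m]$. This has the form $a_p(x)$ allowed in (3).

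With independent sockets, the parity of a check in block $i$ has absolute bias at most $\varepsilon a_i(x)^\alpha$, where $\varepsilon=(1-\tau)^{K-\alpha}$. Thus
$$\mathbb P[\mathbf Hx=0]\le n^{O(1)}2^{-k}\sum_i\big(1+\varepsilon a_i(x)^\alpha\big)^k.$$
By the binomial theorem and (3),
$$\sum_xN(x)\big(1+\varepsilon a_i(x)^\alpha\big)^k\le2^{k_0+o(n)}\sum_{j\ge0}\Big(\frac{eC_1\varepsilon k}n\Big)^j.$$
Since $\tau$ does not depend on $K$, the series is at most $2$ for large $K$. Markov's inequality completes the proof. ∎

The next lemma is the central step. It derives (3) from smoothness and the existence of a hidden set.

**Lemma 5.** *Let $\mathbf G$ be smooth at $D$, and put $k_0=m-nR(D)$. There is a set $\mathcal A$ of words with weights within $n^{2/3}$ of $Dn$ such that $\beta_D(\mathcal A)\to1$ and the function*
$$N(x)=\frac{|\mathcal A\cap(\mathcal A+x\mathbf G)|}{|\mathcal A|}$$
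*satisfies $\sum_xN(x)\le2^{k_0+o(n)}$. If also $D>D^*$, $\mathbf G$ is tame and $U$ is hidden, then $\mathcal A$ can be chosen so that $N$ is balanced on $U$ at level $k_0$.*

*Proof.* For the first assertion take $D'=D$. For the second take $D'\in(D^*,D)$. Put $\phi=(1-2D)/(1-2D')$.

*Step 1: truncation.* The density of $Y_{D'}$ relative to the uniform law is
$$f(e)=2^{n-m}\sum_x\beta_{D'}(e+x\mathbf G).$$
It is invariant under adding codewords, so $\mathbb E\log f(E_{D'})=n-H(Y_{D'})=o(n)$. The negative part of $\log f(E_{D'})$ has mean at most one. Markov's inequality therefore gives a set of $\beta_{D'}$-measure $1-o(1)$ on which $f\le2^{o(n)}$.

Let $\mu'$ be the restriction of $\beta_{D'}$ to this set, and let $\mu=\mu'*\beta_{(1-\phi)/2}$. Then $\mu\le\beta_D$, the mass of $\mu$ is $1-o(1)$, and $\hat\mu(u)=\phi^{|u|}\hat\mu'(u)$.

Let $\mathcal A$ consist of the words $e$ with $||e|-Dn|\le n^{2/3}$ and $\mu(e)\ge\beta_D(e)/2$. Then $\beta_D(\mathcal A)\to1$ and $|\mathcal A|=2^{nh(D)+o(n)}$. Also $\mu\ge2^{-nh(D)-o(n)}$ on $\mathcal A$. Consequently
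$$N(x)\le2^{k_0+o(n)}\nu(x),\qquad\nu(x):=2^{n-m}(\mu*\mu)(x\mathbf G).\tag{4}$$

*Step 2: Fourier decay.* For any function $\psi$ on $\mathbb F_2^n$, Fourier inversion gives
$$2^{n-m}\sum_x(\psi*\psi)(x\mathbf G)(-1)^{w\cdot x}=\sum_{u:\,\mathbf Gu=w}\hat\psi(u)^2.$$
Take $\psi=\mu'$. The left side is largest at $w=0$, where it is at most $\sum_e\mu'(e)f(e)\le2^{o(n)}$. Now take $\psi=\mu$. Every $u$ on the right has $|u|\ge\|w\|$, so
$$\hat\nu(w)\le2^{o(n)}\phi^{2\|w\|},\tag{5}$$
and $\hat\nu(w)=0$ if $\|w\|=\infty$. The case $w=0$, together with (4), proves the first assertion. From now on $\phi<1$.

*Step 3: few parities on $U$ have small norm.* Let $w$ be supported on $U$, with $|w|=q$ and $\|w\|=t$. Choose $u$ of weight $t$ with $\mathbf Gu=w$, and split it into connected components $u_1,\dots,u_c$. The vectors $\mathbf Gu_j$ have disjoint supports, which lie in the support of $w$. They are nonzero by minimality.

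At most $q/2$ of these vectors have weight two or more. Consider those of weight one. For any fixed $L$, only $o(n)$ of them have $|u_j|\le L$, because $U$ is hidden. At most $n/L$ have $|u_j|>L$. Thus $c\le q/2+o(n)$, uniformly in $w$.

By tameness, the number of such $w$ is at most
$$2^{o(n)}C^t\sum_{c\le q/2}\binom nc.\tag{6}$$
Here we used $\binom n{\le c_1+c_2}\le\binom n{\le c_1}\binom n{\le c_2}$.

*Step 4: moments.* Let $W$ be the sum of $s$ independent unit vectors drawn from $p$. Put $\sigma=2s/|U|$, and suppose that $\sigma\le1$. Lemma 3 gives $\mathbb P[W=w]\le\sigma^{(s+|w|)/2}$. Moreover,
$$\sigma^{q/2}\sum_{c\le q/2}\binom nc\le(1+\sigma)^n\le e^{2sn/|U|}.$$
Combining these bounds with (6), and summing over $q$, yields
$$\mathbb P[\|W\|=t]\le2^{o(n)}C^t(C_0s/n)^{s/2}.$$
Here $C_0$ is a constant with $C_0\ge(2n/|U|)e^{4n/|U|}$. In particular, the bound applies whenever $C_0s\le n$.

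Choose $\kappa\in(0,1]$ with $C^\kappa\phi^2\le1$. A probability is at most its $\kappa$-th power, so (5) gives
$$\sum_x\nu(x)a_p(x)^s=\mathbb E\,\hat\nu(W)\le2^{o(n)}\sum_{t=0}^n\phi^{2t}\,\mathbb P[\|W\|=t]^\kappa\le2^{o(n)}(C_0s/n)^{\kappa s/2}.$$

Take an even $\alpha\ge2/\kappa$ and put $s=\alpha j$. If $C_0\alpha j\le n$, the last expression is at most $2^{o(n)}(C_0\alpha j/n)^j$. If $C_0\alpha j>n$, the same bound follows from $\sum_x\nu(x)\le2^{o(n)}$. Together with (4), this is (3). ∎

We can now prove the three parts of the theorem.

*Part (c).* Let $U$ be hidden, taking $U=[m]$ if that set is hidden. Choose independent $U$-blocks such that the first $i$ have
$$k=\lceil m-nR(D_i)+\delta n\rceil$$
rows in total. Here $\delta\to0$ slowly, with $\delta n\gg n^{2/3}$. Each block has $\Omega(n)$ rows. For the first block, this follows from (1) at a distortion between $D^*$ and $D_1$.

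Fix $i$, write $D=D_i$, and let $\mathbf H$ consist of the first $i$ blocks. If $\delta$ tends to zero slowly enough, Lemmas 4 and 5 give, with probability $1-o(1)$,
$$\sum_{x\in\ker\mathbf H\setminus\{0\}}N(x)\le2^{-\delta n/2}.\tag{7}$$

Thus all but a fraction $2^{-\delta n/2}$ of each translate $z\mathbf G+\mathcal A$, $z\in\ker\mathbf H$, lies in no other translate. In particular, $z\mapsto z\mathbf G$ is injective on $\ker\mathbf H$. The union of the translates has between $\frac12|\ker\mathbf H||\mathcal A|$ and $2^n$ points.

Since $|\ker\mathbf H|\ge2^{m-k}$, the rate is $R(D)+o(1)$ and the union has density $2^{-o(n)}$. Saturation follows from (2).

On the channel, decode to a translate that contains the received word. The values of $\beta_D$ on $\mathcal A$ differ by a factor $2^{O(n^{2/3})}$. The error probability is therefore at most
$$1-\beta_D(\mathcal A)+2^{O(n^{2/3})-\delta n/2}=o(1).$$

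*Part (a).* Necessity is Lemma 1. For sufficiency, use the first assertion of Lemma 5 and a uniformly random $\mathbf H$ with $k=\lceil k_0+\delta n\rceil$ rows. This number is nonnegative for suitable $\delta\to0$, by (1). The left side of (7) has mean at most $2^{-k}\sum_xN(x)$. So (7) holds for some $\mathbf H$, and the argument above applies.

*Part (b).* Suppose that $\mathbf H$ has degrees at most $K$ and that $\mathcal C=\mathcal C(\mathbf G,\mathbf H)$ saturates at $D$. Apply (1) at a distortion in $(D^*,D)$. For some constant $\epsilon>0$ and all large $n$,
$$\operatorname{rank}\mathbf H\ge\operatorname{rank}\mathbf G-\log|\mathcal C|\ge2\epsilon n.$$

There is an $L$ such that, for infinitely many $n$, at most $\epsilon n/K$ bits have $\|1_i\|>L$. Otherwise, letting $L$ grow slowly would produce a hidden set.

For these $n$, discard the rows of $\mathbf H$ that meet such bits. At least $\epsilon n$ linearly independent rows remain. Each equals $\mathbf Gu$ for some $u$ of weight at most $KL$. These words $u$ are linearly independent and lie in $\mathcal C^\perp$. Lemma 2 now contradicts Lemma 1. ∎

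### D. Proofs of Corollaries 1 and 2

The equivalence in Corollary 1 follows from Theorem 1, since bounded degrees imply tameness. For the rank condition, let the degrees be at most $\Delta$, fix $L$, and put $V=\{i:\|1_i\|>L\}$.

For each $i\notin V$, choose $u_i$ of weight at most $L$ with $\mathbf Gu_i=1_i$. The existence of these words shows that
$$m-|V|\le\operatorname{rank}\mathbf G.$$

At least $n-\Delta|V|$ checks $a$ have no neighbor in $V$. For each of them, the word $1_a+\sum_{i\sim a}u_i$ is a dual codeword of weight at most $1+\Delta L$. By smoothness and Lemma 2, these words span a space of dimension $o(n)$. Together with the $m-|V|$ words $u_i$, they span all the corresponding $1_a$. Hence
$$n-\Delta|V|\le\operatorname{rank}\mathbf G+o(n).$$

We conclude that $\Delta|V|\ge\max\{m,n\}-\operatorname{rank}\mathbf G-o(n)$ for every fixed $L$. Letting $L$ grow slowly gives a hidden set.

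For Corollary 2, note that $\operatorname{rank}\mathbf G\ge n-\deg g$, so $D^*=0$. If $g$ is a monomial, every $\|1_i\|$ equals one, and part (b) applies.

Otherwise, let $0<|u|\le L$. For large $n$, the word $u$ has a cyclic run of more than $\deg g$ zeros. Cutting the cycle there expresses $\mathbf Gu$ as an ordinary product of two polynomials, one of which has at least two terms. The lowest and highest terms of the product are distinct, so $|\mathbf Gu|\ge2$. Thus the set of all bits is hidden, and part (c) applies. ∎

## III. Check-Regular Constructions

In the check-regular ensemble of [1], each check independently chooses $\gamma$ distinct information bits uniformly at random. A constant fraction of the bits are then isolated, which [1] notes as a weakness. For precoding it is an advantage. A large kernel makes sparse precodes as good as arbitrary subcodes, even where the Shannon bound cannot be met.

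**Theorem 2.** *Let $\mathbf G$ be any generator matrix with $m-\operatorname{rank}\mathbf G=\Omega(n)$. Every pair $(R,D)$ achieved by a subcode is achieved by a bounded-degree precode.*

*Proof.* If $R\ge\rho$, no precode is needed. Otherwise, let the subcode $\mathcal S$ achieve $(R,D)$. By concentration, the balls of some radius $r=Dn+o(n)$ around its points cover three quarters of $\mathbb F_2^n$. Put
$$\mathcal Z_y=\{z:d(z\mathbf G,y)\le r\},\qquad\mathcal B=\Big\{y:|\mathcal Z_y|<\frac{2^m}{4|\mathcal S|}\Big\}.$$

The set $\mathcal B$ is invariant under adding codewords. Every ball of radius $r$ around a codeword therefore contains the same number of its points, namely
$$2^{-m}\sum_{y\in\mathcal B}|\mathcal Z_y|\le\frac{2^n}{4|\mathcal S|}.$$
So $\mathcal B$ has density at most $\frac14+\frac14$. At least half of all $y$ thus have $|\mathcal Z_y|\ge2^k$, where
$$k=\lfloor m-\log|\mathcal S|-2\rfloor\ge m-nR-o(n)=\Omega(n).$$

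Choose a set $U$ of coordinates onto which $\{x:x\mathbf G=0\}$ projects bijectively. For $y\notin\mathcal B$, let
$$N_y(x)=\frac{|\mathcal Z_y\cap(\mathcal Z_y+x)|}{|\mathcal Z_y|}.$$
This function has total mass $|\mathcal Z_y|$ and is invariant under that kernel. After normalization, it therefore makes $x_U$ uniform.

For uniform $x_U$, comparison with Gaussian moments gives
$$\mathbb E\,a_p(x)^{2j}\le(2j-1)!!\Big(\sum_ip_i^2\Big)^j\le\Big(\frac{4j}{|U|}\Big)^j.$$
Hence $N_y$ is balanced on $U$ at level $\log|\mathcal Z_y|$, uniformly in $y$.

By Lemma 4 and averaging, there is a $U$-block $\mathbf H$ with $k$ rows such that, for at least a quarter of all $y$,
$$\sum_{x\in\ker\mathbf H}N_y(x)\le|\mathcal Z_y|\,2^{-k+o(n)}.$$
By Cauchy–Schwarz, each such $\mathcal Z_y$ meets at least $2^{k-o(n)}$ cosets of $\ker\mathbf H$. There are $2^{\operatorname{rank}\mathbf H}\le2^k$ cosets in all. Thus $\operatorname{rank}\mathbf H\ge k-o(n)$, and the rate is at most $R+o(1)$.

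If $z+\ker\mathbf H$ meets $\mathcal Z_y$, then $y+z\mathbf G$ is within distance $r$ of the compound code. For independent uniform $y$ and $z$, this has probability $2^{-o(n)}$, and $y+z\mathbf G$ is uniform. Now apply (2). ∎

Let $D^*_\gamma(\rho)$ be the threshold of the check-regular ensemble, defined with $H(Y_D)$ averaged over $\mathbf G$. This is the information-theoretic threshold of noisy $\gamma$-XOR, whose mutual information is studied in [14]. Its value for $\gamma=2$ is the Kesten–Stigum threshold, familiar from reconstruction problems [15], [16]. We include a short derivation.

**Corollary 3.** *Fix $\gamma\ge2$ and $\rho>0$. There are events of probability $1-o(1)$ such that every sequence of check-regular matrices drawn from them has the following properties.*

*(i) Every pair $(R,D)$ achieved by a subcode is achieved by a bounded-degree precode.*

*(ii) For $0<D<\frac12$, a bounded-degree precode saturates at $D$ if and only if $D\ge D^*_\gamma(\rho)$. When the inequality is strict, a regular precode of large constant degree does so.*

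*Moreover, $\rho\ge2(1-2D)^2$ implies $D\ge D^*_\gamma(\rho)$, and for $\gamma=2$ the two conditions are equivalent.*

The example in [1] has $\rho=1$, $D=0.11$ and $\gamma=4$. With $\gamma=2$ and the same $\rho$, no precode of any density could succeed. Saturation at that distortion becomes possible exactly at $\rho=1.2168$.

*Proof.* Replacing one column changes $H(Y_D)$ by at most one. By concentration and monotonicity in $D$, typical sequences have threshold $D^*_\gamma(\rho)$. They also have $\Omega(n)$ isolated bits. Theorems 1(a) and 2 give (i) and the equivalence in (ii).

For the regular precode, we check the hypotheses of Theorem 1(c). A set of $t$ checks with $c$ components contains a spanning forest with $c$ roots. A given forest is present with probability at most $(\gamma^2/m)^{t-c}$. The expected number of such sets is therefore at most
$$\binom nc\binom n{t-c}t^{t-c}(\gamma^2/m)^{t-c}\le\binom nc e^t(\gamma^2n/m)^{t-c}.$$
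Markov's inequality, with a factor $n^3$, gives tameness.

Next, suppose that $\|1_i\|\le L$. A minimal $u$ with $\mathbf Gu=1_i$ is connected and touches $i$. If these checks and their bits formed a tree, it would have at least two leaves, both of them bits, giving $|\mathbf Gu|\ge2$. So $i$ lies near a short cycle. Typically only $o(n)$ bits do, and the set of all bits is hidden.

It remains to bound the threshold. Write $\theta=1-2D$. Jensen's inequality and Parseval's identity give
$$n-H(Y_D)\le\log\sum_{u:\,\mathbf Gu=0}\theta^{2|u|}.$$
Let $b$ be the mean of $m$ independent uniform signs. The ensemble average of the sum is
$$\mathbb E\big(1+\theta^2b^\gamma+O(1/m)\big)^n\le O(1)\,\mathbb E\,e^{n\theta^2b^2}.$$
Since $\mathbb P[|b|\ge t]\le2e^{-mt^2/2}$, this is $2^{o(n)}$ when $\rho\ge2\theta^2$.

Conversely, let $\gamma=2$ and $\rho<2\theta^2$. View the checks as edges of a graph. Choose $\epsilon>0$ so that $\lambda=2(1-\epsilon)/\rho$ satisfies $\lambda\theta^2>1$. Reveal $Z_v$ on a random set $P$ of vertices of density $\pi$.

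Consider one of the last $\epsilon n$ edges, $a=\{i,j\}$. In the graph of the first $(1-\epsilon)n$ edges, the depth-$\ell$ neighborhoods of $i$ and $j$ converge to independent Poisson$(\lambda)$ branching trees. Write $Y=Y_D$. Let $T_i$ be the sum, over $v\in P$ at depth $\ell$ from $i$, of $(-1)^{Z_v}$ times the product of the signs $(-1)^{Y_{a'}}$ along the path to $v$. In the limiting tree,
$$\mathbb E[(-1)^{Z_i}T_i]=\pi(\lambda\theta)^\ell,\qquad\mathbb E\,T_i^2=\pi\lambda^\ell+\pi^2(\lambda\theta)^{2\ell}\sum_{g=0}^{\ell-1}(\lambda\theta^2)^{-g}.$$

For large $\ell$, the squared correlation between $T_i$ and $(-1)^{Z_i}$ exceeds $c=\frac12(1-1/(\lambda\theta^2))$, which does not depend on $\pi$. Hence $T_iT_j$ has squared correlation greater than $c^2\theta^2$ with $(-1)^{Y_a}$. Truncating this estimator justifies passage to the local limit.

The entropy of $Y_a$, given the graph, the earlier edges and the revealed bits, is therefore at most $1-c^2\theta^2/2+o(1)$. By the chain rule,
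$$\mathbb E\,H(Y_D)\le\pi m+n-\tfrac12\epsilon c^2\theta^2n+o(n).$$
Taking $\pi$ small shows that the ensemble is not smooth at $D$. ∎

## IV. Discussion

The two layers of a compound code play different roles. The top layer must generate enough entropy and conceal a positive fraction of the information bits from bounded sums of code bits. Once it does so, a bounded-degree precode removes all of the excess rate, even if the top layer is only a differential encoder. Theorem 1(c) also gives nested codes that are optimal for both source and channel coding, which is the structure used for binning in [3].

Three matters remain open. We have not classified the point $D=D^*$ for matrices without a large kernel. For matrices that are neither tame nor covered by Theorem 2, we have shown only that a hidden set is necessary above $D^*$. Finally, the precode degrees are not optimized, and we make no claim about efficient encoding.

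## References

[1] E. Martinian and M. J. Wainwright, "Analysis of LDGM and compound codes for lossy compression and binning," arXiv:cs/0602046.

[2] E. Martinian and M. J. Wainwright, "Low density codes achieve the rate-distortion bound," arXiv:cs/0601123.

[3] M. J. Wainwright and E. Martinian, "Low-density graph codes that are optimal for source/channel coding and binning," arXiv:0704.1818.

[4] C.-H. Hsu and A. Anastasopoulos, "Capacity-achieving codes with bounded graphical complexity on noisy channels," arXiv:cs/0509062.

[5] A. G. Dimakis, M. J. Wainwright and K. Ramchandran, "Lower bounds on the rate-distortion function of LDGM codes," arXiv:0808.2073.

[6] S. Kudekar and R. Urbanke, "Lower bounds on the rate-distortion function of individual LDGM codes," arXiv:0804.1697.

[7] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[8] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, 2003.

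[9] H. D. Pfister, I. Sason and R. Urbanke, "Capacity-achieving ensembles for the binary erasure channel with bounded complexity," *IEEE Trans. Inf. Theory*, 2005.

[10] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[11] R. Impagliazzo, L. Levin and M. Luby, "Pseudo-random generation from one-way functions," *STOC*, 1989.

[12] A. Bogdanov and S. Guo, "Sparse extractor families for all the entropy," *ITCS*, 2013.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[14] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, "Information-theoretic thresholds from the cavity method," *Adv. Math.*, 2018.

[15] W. Evans, C. Kenyon, Y. Peres and L. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, 2000.

[16] M. Lelarge, L. Massoulié and J. Xu, "Reconstruction in the labelled stochastic block model," *IEEE Trans. Netw. Sci. Eng.*, 2015.
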